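\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMD}{\mathrm{MMD}}

\title{One Mean for Every Student: A Short Proof of the\\ Generalization Bound for In-Context Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liu and Li interpret in-context learning (ICL) as knowledge distillation (KD) and bound the generalization error of the resulting student. Their argument uses symmetrization, contraction, a Rademacher complexity estimate and McDiarmid's inequality. We give a self-contained proof that uses none of these. After rescaling, the distillation loss is the inner product of two vectors in a unit ball, one determined by the weights and the other by the token. A single sample mean therefore controls every student, and Hoeffding's elementary argument controls that mean. The conclusion is stronger than the original: it is two-sided, the complexity term disappears, and the remaining constant drops from $3$ to $2$. We also give a short proof of the companion bound on prompt shift, whose statement needs a correction.
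\end{abstract}

\section{Introduction}

A large language model can adapt to a task from demonstrations in its prompt while its weights stay frozen~\cite{brown}. One explanation is that attention carries out a gradient step on a hidden linear model~\cite{dai,ren}. Li, Liu and Li~\cite{lll} read this step as knowledge distillation~\cite{hinton}: the value map is the teacher, a linear function of the key features is the student, and the $N$ demonstrations are the distillation set.

Their main statistical guarantee~\cite[Theorem 3.2 and Appendix F]{lll} compares the student's expected risk $L$ with its empirical risk $\hat L$. Let $D$, $C$ and $B$ bound the teacher, the features and the weights. Then, with probability at least $1-\delta$, every admissible weight matrix $W$ satisfies
\begin{equation}\label{eq:original}
L(W)\le \hat L(W)+\frac{4BC(D+BC)}{\sqrt N}+3(D+BC)^2\sqrt{\frac{\log(2/\delta)}{2N}} .
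\end{equation}
Their proof has two stages: it estimates the expected supremum of $L-\hat L$, and then shows that the supremum concentrates. The shortest earlier route we know is the textbook treatment of quadratic losses~\cite[Section 4.4]{bach}, which simplifies the first stage by expanding the square but keeps both stages.\footnote{Appendix~\ref{app:related} reviews earlier work and credits the ideas used here.}

This paper makes two contributions. First, we prove a strengthening of~\eqref{eq:original} in one stage (Theorem~\ref{thm:main}). The key is to weight the three terms of the expanded square so that together they form one inner product in a unit ball. The only probabilistic input is a known vector form of Hoeffding's inequality, which we prove in full in a few lines. Second, we derive a corrected form of their bound on the bias of the distilled weights from one matrix identity (Theorem~\ref{thm:offset}). The first result does not depend on the second.

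\section{Preliminary}

\subsection{In-Context Distillation: Definitions and Setup}

\paragraph{Teacher and Student.}
Tokens lie in a set $\mathcal X\subseteq\mathbb R^d$. Fix a key matrix $W^K$, a value matrix $W^V\in\mathbb R^{m\times d}$ and a measurable feature map $\phi$ with values in $\mathbb R^r$. Write $\phi_x=\phi(W^Kx)$. The teacher is $f_T(x)=W^Vx$, and the student with weights $W\in\mathbb R^{m\times r}$ is $x\mapsto W\phi_x$. For demonstrations $x_1,\dots,x_N$ with law $Q$, put
\[
\ell(W,x)=\|f_T(x)-W\phi_x\|^2,\qquad
L(W)=\E_{x\sim Q}\,\ell(W,x),\qquad
\hat L(W)=\frac1N\sum_{i=1}^N\ell(W,x_i).
\]

\paragraph{Norms.}
Matrices carry the Frobenius inner product, so $\|yv^\top\|_F=\|y\|\|v\|$ and $\|U^\top U\|_F\le\|U\|_F^2$. The inner product of two tuples is the sum of the inner products of their entries. Section~\ref{sec:main} holds unchanged if $\mathbb R^r$ is replaced by a separable Hilbert space and $\|\cdot\|_F$ by the Hilbert--Schmidt norm. This covers the exact softmax feature map.

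\subsection{Connection Between Attention and Distillation}

Suppose $\langle\phi(k),\phi(q)\rangle=e^{k^\top q}$, and let $D'$ be the softmax normalizer at a query vector $q$. The demonstrations contribute $W_0\phi(q)$ to the attention output, where
\[
W_0=\frac1{D'}\sum_{i=1}^N f_T(x_i)\phi_{x_i}^\top=-\frac{N}{2D'}\,\nabla\hat L(0).
\]
Thus $W_0$ is one gradient step from zero on the distillation loss, as observed in~\cite[Theorem 3.1]{lll}. Since $W_0$ depends on the demonstrations, we want a bound that holds for all weights simultaneously.

\section{Generalization of In-Context Knowledge Distillation}\label{sec:main}

We first bound the deviation of one sample mean, and then show that one sample mean is enough.

\subsection{Concentration of a Sample Mean}

\begin{lemma}[Hoeffding's Inequality in a Unit Ball]\label{lem:mean}
Let $Z_1,\dots,Z_N$ be i.i.d.\ vectors in the unit ball of a real separable Hilbert space, with mean $\mu$ and average $\bar Z$. Then $\mathbb P(\|\bar Z-\mu\|\ge t)\le 2e^{-Nt^2/2}$ for every $t>0$.
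\end{lemma}

\begin{proof}
\emph{Step 1: Replace a vector by a sign.}
Fix a vector $w=\rho u$, where $\rho\ge0$ and $\|u\|=1$. If $\|z\|\le1$, then $\theta=\langle u,z\rangle\in[-1,1]$ and
\[
\|w+z\|^2\le\rho^2+2\rho\theta+1=\tfrac{1+\theta}2(\rho+1)^2+\tfrac{1-\theta}2(\rho-1)^2 .
\]
The function $s\mapsto\cosh(t\sqrt s)=\sum_k t^{2k}s^k/(2k)!$ is increasing and convex on $[0,\infty)$. Apply it to this inequality and average over $z=Z_1$. The result is
\[
\E\cosh(t\|w+Z_1\|)\le\E\cosh(t(\rho+\varepsilon)),
\]
where $\varepsilon\in\{-1,1\}$ is a random sign with mean $\alpha=\langle u,\mu\rangle$.

\smallskip\noindent
\emph{Step 2: Replace the sign by its mean.}
The function $g(s)=\E e^{s\varepsilon}$ has $g(0)=1$, $g'(0)=\alpha$ and $(\log g)''=1-(g'/g)^2\le1$. Hence $g(\pm t)\le e^{\pm\alpha t+t^2/2}$. Since $\rho+\alpha=\langle u,w+\mu\rangle$, Step 1 gives
\begin{equation}\label{eq:step}
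\begin{aligned}
\E\cosh(t\|w+Z_1\|)&\le\tfrac12\bigl(e^{t\rho}g(t)+e^{-t\rho}g(-t)\bigr)\\
&\le e^{t^2/2}\cosh(t(\rho+\alpha))\le e^{t^2/2}\cosh(t\|w+\mu\|).
\end{aligned}
\end{equation}

\noindent
\emph{Step 3: Iterate.}
Let $S_n=\sum_{i\le n}(Z_i-\mu)$. Conditioning on $S_{n-1}$ and taking $w=S_{n-1}-\mu$ in~\eqref{eq:step} gives $\E\cosh(t\|S_n\|)\le e^{t^2/2}\,\E\cosh(t\|S_{n-1}\|)$. As $S_0=0$, Markov's inequality yields
\[
\mathbb P(\|S_N\|\ge Nt)\le\frac{e^{Nt^2/2}}{\cosh(Nt^2)}\le2e^{-Nt^2/2}.\qedhere
\]
\end{proof}

\subsection{The Generalization Error Bound}

\begin{theorem}[Two-Sided Generalization Bound for Implicit Distillation]\label{thm:main}
Assume that
\textbf{(i)} $\|f_T(x)\|\le D$ on $\mathcal X$;
\textbf{(ii)} $\|\phi_x\|\le C$ on $\mathcal X$;
\textbf{(iii)} $x_1,\dots,x_N$ are i.i.d.\ with law $Q$.
Let $B\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every $W$ with $\|W\|_F\le B$ satisfies
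\begin{equation}\label{eq:main}
|L(W)-\hat L(W)|\le2(D+BC)^2\sqrt{\frac{\log(2/\delta)}{2N}} .
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: Write the loss as an inner product.}
Let $R=D+BC$. If $R=0$ the loss vanishes, so assume $R>0$. Put $a=D/R$ and $b=BC/R$, so that $a+b=1$. Write $f_T(x)=Dy$, $\phi_x=Cv$ and $W=BU$ with $\|y\|,\|v\|,\|U\|_F\le1$, taking $y$, $v$ or $U$ to be zero if its constant is zero. Define
\[
Z(x)=\bigl(a\|y\|^2,\ \sqrt{2ab}\,yv^\top,\ b\,vv^\top\bigr),\qquad
A(W)=\bigl(a,\ -\sqrt{2ab}\,U,\ b\,U^\top U\bigr).
\]
Each has squared norm at most $a^2+2ab+b^2=1$, and
\begin{equation}\label{eq:lift}
\langle A(W),Z(x)\rangle=a^2\|y\|^2-2ab\,y^\top Uv+b^2\|Uv\|^2=\|ay-bUv\|^2=\frac{\ell(W,x)}{R^2}.
\end{equation}

\noindent
\emph{Step 2: Average.}
Let $Z_i=Z(x_i)$, with mean $\mu$ and average $\bar Z$. By~\eqref{eq:lift} and Cauchy--Schwarz,
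\[
|L(W)-\hat L(W)|=R^2\,|\langle A(W),\mu-\bar Z\rangle|\le R^2\|\bar Z-\mu\|.
\]
The right side does not depend on $W$. Lemma~\ref{lem:mean} with $t=2\sqrt{\log(2/\delta)/(2N)}$ gives~\eqref{eq:main}.
\end{proof}

\paragraph{Discussion.}
For one fixed $W$ the loss lies in $[0,R^2]$, and the scalar Hoeffding inequality gives~\eqref{eq:main} with leading constant $1$. So uniformity over all students costs at most a factor of $2$, in any dimension.

Uniformity also adds little to the proof. Lemma~\ref{lem:mean} consists of a chord bound, an estimate for one sign, an induction and Markov's inequality. These are the steps of the scalar Hoeffding proof, and the two-stage arguments already contain all of them inside McDiarmid's inequality. Those arguments further need a Doob martingale for the supremum, a check of bounded differences and an estimate of the expected supremum. None of these three is needed here.

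\section{The Effect of Prompt Shift on the Distilled Weights}

We now let the target law $\mathcal D$ differ from the prompt law $Q$, and take $r$ finite. For $P\in\{\mathcal D,Q\}$ let $\Gamma_P=\E_P[x\phi_x^\top]$, assumed to exist. As in~\cite{lll}, the maximum mean discrepancy (MMD) refers to the kernel $\langle x\phi_x^\top,x'\phi_{x'}^\top\rangle$. The unit ball of its reproducing kernel Hilbert space consists of the functions $x\mapsto\langle H,x\phi_x^\top\rangle$ with $\|H\|_F\le1$. This gives the standard formula~\cite{gretton}
\begin{equation}\label{eq:mmd}
\MMD(\mathcal D,Q)=\|\Gamma_Q-\Gamma_{\mathcal D}\|_F .
\end{equation}

\begin{theorem}[Offset of the Distilled Weights]\label{thm:offset}
Assume that
\textbf{(i)} $\|x\|\le M_x$ and $\|\phi_x\|\le M_\phi$ almost surely under $\mathcal D$;
\textbf{(ii)} $\|W^V\|_F\le M_V$;
\textbf{(iii)} $\Sigma=\E_{\mathcal D}[\phi_x\phi_x^\top]$ is invertible;
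\textbf{(iv)} $W_0=\frac\eta N\sum_i W^Vx_i\phi_{x_i}^\top$, with $\eta>0$ and $x_i\sim Q$.
Let $W^\star$ minimize $\E_{\mathcal D}\,\ell(W,x)$. Then $\E W_0=\eta W^V\Gamma_Q$, and
\[
\|\E W_0-W^\star\|_F\le M_V\Bigl(\kappa\,\MMD(\mathcal D,Q)+M_xM_\phi\|\eta I-\Sigma^{-1}\|_2\Bigr)
\]
holds with $\kappa=\eta$. If the bounds in \textbf{(i)} hold under $Q$ too, it also holds with $\kappa=\|\Sigma^{-1}\|_2$.
\end{theorem}

\begin{proof}
Linearity gives $\E W_0$, and the normal equation is $W^\star\Sigma=W^V\Gamma_{\mathcal D}$. With $G=\eta I-\Sigma^{-1}$,
\[
\E W_0-W^\star
=W^V\bigl[\eta(\Gamma_Q-\Gamma_{\mathcal D})+\Gamma_{\mathcal D}G\bigr]
=W^V\bigl[(\Gamma_Q-\Gamma_{\mathcal D})\Sigma^{-1}+\Gamma_QG\bigr].
\]
Take norms, using~\eqref{eq:mmd} and $\|\Gamma_P\|_F\le M_xM_\phi$ for any $P$ that obeys the bounds in \textbf{(i)}.
\end{proof}

\paragraph{Discussion.}
The bounds in~\cite{lll} multiply the MMD by a further factor $M_xM_\phi$. Suppose this factor is at least $1$. Then $\kappa=\eta$ gives their Theorem 4.1 under the whitening $\Sigma^{-1}=\eta I$ used in its proof. The other choice of $\kappa$ gives their Theorem G.1, whose proof also uses \textbf{(i)} under $Q$. Appendix~\ref{app:examples} shows that the printed bounds can fail without whitening or when $M_xM_\phi<1$. It also shows that their risk-gap statement, Theorem 4.2, is false as printed.

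\section{Discussion and Future Work}

The generalization of in-context distillation reduces to the convergence of one empirical mean. The same reduction handles a shifted prompt: by~\eqref{eq:lift}, replacing $L$ with the risk under $\mathcal D$ adds at most $R^2\|\E_{\mathcal D}Z-\E_QZ\|$ to~\eqref{eq:main}. The proof never uses linearity of the teacher, so any bounded frozen network can take that role. It does use independence of the demonstrations, and extending the bound to prompts with dependent tokens is a natural next step.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Contraction.}
The proof of~\eqref{eq:original} in~\cite{lll} applies the scalar contraction lemma to the vector-valued residual $f_T(x)-W\phi_x$, which that lemma does not cover. Substituting Maurer's vector contraction inequality and his estimate for Frobenius balls~\cite{maurer} multiplies the complexity term by $\sqrt{2m}$. Theorem~\ref{thm:main} confirms that~\eqref{eq:original} is true with no such loss.

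\paragraph{Linearizing quadratic losses.}
Treating a quadratic form as a linear functional of $vv^\top$ is a standard device in the analysis of kernel PCA and coding schemes~\cite{swck,mp}. For scalar least squares, Bach~\cite[Section 4.4]{bach} expands the square and bounds the expected deviation of each of three moments. McDiarmid's inequality then supplies the tail. That argument adapts to vector outputs and also implies~\eqref{eq:original}. For small $\delta$ it gives a better constant than~\eqref{eq:main}, so our gain over it lies in the proof. The weighting in~\eqref{eq:lift} merges the three moments into one vector and makes the separate expectation and concentration stages unnecessary.

\paragraph{Concentration in Hilbert space.}
We claim no novelty for the statement of Lemma~\ref{lem:mean}. It is recorded in this uncentered form in~\cite[Lemma 29]{lilin}, with a reference to~\cite{ps}. The use of the hyperbolic cosine of the norm comes from Pinelis and Sakhanenko~\cite{ps} and Pinelis~\cite{pinelis}. The comparison with a collinear two-point law appears for centered vectors in~\cite[Lemma 6]{js}, and convexity of $\cosh\sqrt s$ is used for symmetric increments in~\cite[Lemma C.1]{alloc}. The bound on $g$ is Hoeffding's~\cite{hoeffding}. We make the two-point comparison before centering, with a biased sign. This avoids the estimate $\|Z_i-\mu\|\le2$, which would put $4$ in place of $2$ in~\eqref{eq:main} and would not recover~\eqref{eq:original} for all $\delta$.

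\section{Counterexamples to the Printed Prompt-Shift Bounds}\label{app:examples}

Take $d=m=r=1$, $W^V=1$, $W^K=0$ and $\phi_x=1$, so that $\Sigma=M_V=M_\phi=1$. Let $\mathcal D$ and $Q$ be point masses at $p$ and $q$. Then $\MMD(\mathcal D,Q)=|p-q|$, $W^\star=p$ and $W_0=\eta q$, and the target risk of $W_0$ is $(\eta q-p)^2$.

\paragraph{Whitening.}
Theorem 4.1 of~\cite{lll} bounds the offset by $\eta M_VM_xM_\phi\,\MMD(\mathcal D,Q)$. For $p=q=1$ and $\eta=1/2$, this bound is $0$ and the offset is $1/2$.

\paragraph{The factor $M_xM_\phi$.}
For $p=M_x=1/2$, $q=0$ and $\eta=1$, whitening holds and the offset is $1/2$. The bounds in their Theorems 4.1 and G.1 both equal $1/4$.

\paragraph{The risk gap.}
Their Theorem 4.2 bounds the excess risk of a ``bad'' prompt over a ``good'' one by a quantity that tends to zero with the difference of their MMDs. Take $p=1$ and $\eta=1/2$ (their proof calls this coefficient $2\eta$). The prompts $q_g=2$ and $q_b=-\tau$, with $0<\tau<1$, have MMDs $1$ and $1+\tau$. Their risks are $0$ and $(1+\tau/2)^2$, so the gap stays above $1$ as $\tau\to0$, although all tokens lie in $[-2,2]$. The monotonicity claimed there also fails: $q=1$ has MMD $0$ and risk $1/4$, whereas $q=2$ has MMD $1$ and risk $0$.

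\end{document}
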